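# Higher eigenvalues of the nonlinear modularity operator and the number of communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive eigenvalues of the modularity matrix bound the number of communities of a network. We ask what the higher variational eigenvalues of the nonlinear modularity operator $\mathcal M$ of Tudisco, Mercado and Hein say about that number. We show that, unlike the linear eigenvalues, they do not decay to zero but settle on a plateau. On every dense graph with $n$ nodes and modularity bounded away from zero, all eigenvalues of index $1\ll k\ll n$ are asymptotic to one quarter of the leading one for the $\ell^\infty$ Rayleigh quotient of $\mathcal M$, and to one half of it for the $\ell^1$ quotient. Communities are counted by the eigenvalues above the plateau. An assortative stochastic block model with $K$ blocks has at most $K-1$ of them, and the planted partition model has exactly $K-1$. For two equal blocks we compute both variational spectra completely. We also correct the published formula for the leading $\ell^1$ eigenvalue.

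## 1. Introduction

A basic use of the spectrum of a network is to decide how many communities it contains. For the modularity measure of Newman and Girvan [15], the relevant operator is the modularity matrix $M$. Newman related the number of communities to the number of positive eigenvalues of $M$ [14]. Fasino and Tudisco proved that if $M$ has $k$ positive eigenvalues, then some partition of maximal modularity has at most $k+1$ parts [8]. In an assortative block model with $K$ blocks and large degrees, $K-1$ eigenvalues of $M$ are large and the others are negligible.

Tudisco, Mercado and Hein [18] replaced $M$ by a nonlinear operator $\mathcal M$. It has two Rayleigh quotients, $r_{\mathcal M}$ and $r^*_{\mathcal M}$, normalized by the $\ell^1$ and the $\ell^\infty$ norm. The maximum of $r^*_{\mathcal M}$ gives exactly the largest modularity of a bipartition. Each quotient also has $n$ variational eigenvalues, $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1^*\ge\dots\ge\lambda_n^*$. It is natural to ask what they measure, and whether they still count communities.

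Later work on $\mathcal M$ has treated the computation of a leading module [4] and has placed the operator in a general theory of Lovász extensions [9]. We know of no estimates for its higher variational eigenvalues. The closest results concern the graph $p$-Laplacian, surveyed in [6]. Its variational eigenvalues satisfy higher-order Cheeger inequalities [17, 19], can be compared with the linear eigenvalues on graphs and graphons [19, 20], and have a combinatorial min-max description for $p=1$ [19]. These results bound or reformulate the eigenvalues. The values themselves are understood for few families, chiefly forests and complete graphs [1, 5, 19]. Moreover, the numerator of the quotients of $\mathcal M$ is neither convex nor nonnegative.

In this paper we determine the variational eigenvalues of $\mathcal M$ asymptotically, for arbitrary dense graphs, in the whole range $1\ll k\ll n$. The answer (Theorem 3.6) is

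$$\lambda_k^*\approx\tfrac14\,\lambda_1^*,\qquad \lambda_k\approx\tfrac12\,\lambda_1 .$$

Thus these eigenvalues all measure the same thing as the leading one, and their positivity says nothing about the number of communities. That number reappears when the threshold zero is replaced by the plateau. For assortative block graphs with $K$ blocks, the inequalities $\lambda_K^*\le\lambda_1^*/4$ and $\lambda_K\le\lambda_1/2$ hold with no error term. In the planted partition model the first $K-1$ eigenvalues lie strictly above these levels.

Section 2 introduces the variational eigenvalues and the identity behind the two constants. Section 3 proves matching lower and upper bounds. Section 4 treats block graphs and stochastic block models.

### 1.1. Notation

The graph $G$ has vertex set $V=\{1,\dots,n\}$ and a symmetric nonnegative weight matrix $W\neq0$. Loops are allowed. The degree vector is $d=W\mathbf 1$, its largest entry is $\Delta$, and $\mathrm{vol}(A)=\sum_{i\in A}d_i$.

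The vertices carry a positive measure $\mu$ with smallest value $\mu_{\min}$. We set $\langle x,y\rangle_\mu=\sum_i\mu_ix_iy_i$ and $\|x\|_{p,\mu}^p=\sum_i\mu_i|x_i|^p$, and drop the subscript for the counting measure. We write $\bar A$ for the complement of $A$, $\mathbf 1_A$ for its characteristic vector, and $\{x>t\}$ for $\{i:x_i>t\}$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Finally, $\Sigma_k=\{y\in\mathbb R^k:\|y\|_\infty=1\}$.

## 2. Variational eigenvalues of nonlinear modularity

Let $B=W-dd^T/\mathrm{vol}(V)$. The modularity matrix is $M=\mathrm{diag}(\mu)^{-1}B$, with eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. The modularity of a set is $Q(A)=\mathbf 1_A^TB\mathbf 1_A$, and $Q_\mu(A)=Q(A)/\mu(A)$. We will use the elementary facts

$$B\mathbf 1=0,\qquad Q(A)=Q(\bar A),\qquad |Q(A)|\le \mathrm{vol}(A),\qquad \textstyle\sum_j|B_{ij}|\le 2d_i .$$

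For $p\ge1$ put

$$f_p(x)=-\frac12\sum_{i,j}B_{ij}|x_i-x_j|^p .$$

Then $f_2(x)=\langle x,Mx\rangle_\mu$, while $f:=f_1$ is the quantity $\langle x,\mathcal M(x)\rangle_\mu$ of [18]. The Rayleigh quotients introduced there are

$$r_{\mathcal M}(x)=\frac{f(x)}{\|x\|_{1,\mu}},\qquad r^*_{\mathcal M}(x)=\frac{f(x)}{\|x\|_\infty},\qquad r_p(x)=\frac{f_p(x)}{\|x\|_{p,\mu}^p}.$$

### 2.1. The max-min values

**Definition 2.1.** The genus $\gamma(X)$ of a nonempty compact set $X=-X\subset\mathbb R^n\setminus\{0\}$ is the least $k$ for which there is an odd continuous map $X\to\mathbb R^k\setminus\{0\}$. For any of the above quotients $r$ and $1\le k\le n$, let

$$\lambda_k(r)=\sup_{\gamma(X)\ge k}\ \min_{x\in X}r(x).$$

We abbreviate $\lambda_k=\lambda_k(r_{\mathcal M})$ and $\lambda_k^*=\lambda_k(r^*_{\mathcal M})$.

These numbers are critical values in the sense of Clarke [3, 9], hence nonlinear eigenvalues of $\mathcal M$ [18]. For $r_2$ they are the eigenvalues of $M$. The only topological input we need is the following standard lemma.

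**Lemma 2.2.**

(a) *If $\phi$ is an odd continuous map from the unit sphere of a $k$-dimensional normed space to $\mathbb R^n\setminus\{0\}$, and $r\circ\phi\ge\lambda$, then $\lambda_k(r)\ge\lambda$.*

(b) *If $F:\mathbb R^n\to\mathbb R^m$ is odd and continuous, $m<k$, and $r(x)\le\lambda$ whenever $F(x)=0$ and $x\neq0$, then $\lambda_k(r)\le\lambda$.*

*Proof.* The image of $\phi$ has genus at least $k$ by the Borsuk–Ulam theorem. Every set of genus at least $k$ contains a zero of $F$ by definition. ∎

Consequently our results also hold if the genus is replaced by the Yang index, or by the spheres of Drábek and Robinson [7]. See [19] for a comparison of these definitions.

### 2.2. Modulus and sign

For $x\in\mathbb R^n$ and $t>0$ define

$$S_t=\{|x|>t\},\qquad z_t=\mathbf 1_{\{x>t\}}-\mathbf 1_{\{x<-t\}},\qquad \Omega(x)=\int_0^\infty z_t^TBz_t\,dt .$$

The vectors $z_t$ are those used in the disjoint-pair Lovász extension [9].

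**Lemma 2.3.** *For every $x\in\mathbb R^n$,*

$$f(x)=\int_{-\infty}^{\infty}Q(\{x>t\})\,dt=\int_0^\infty\big[Q(\{x>t\})+Q(\{x<-t\})\big]dt, \tag{2.1}$$

$$f(x)=\frac12\int_0^\infty Q(S_t)\,dt+\frac12\,\Omega(x). \tag{2.2}$$

*Moreover $\lambda_1^*=2\max_AQ(A)$, $\lambda_1=\max_{A\ne\varnothing}Q_\mu(A)$, and for $x\neq0$*

$$r^*_{\mathcal M}(x)\le\frac{\lambda_1^*}4+\frac{\Omega(x)}{2\|x\|_\infty},\qquad r_{\mathcal M}(x)\le\frac{\lambda_1}2+\frac{\Omega(x)}{2\|x\|_{1,\mu}} . \tag{2.3}$$

*Proof.* The number $|x_i-x_j|$ is the length of the set of $t$ for which $\{x>t\}$ separates $i$ from $j$. Since $Q(A)=-\mathbf 1_A^TB\mathbf 1_{\bar A}=Q(\bar A)$, this gives (2.1). The parallelogram identity for $B$ turns (2.1) into (2.2).

The formulas for $\lambda_1^*$ and $\lambda_1$ are the usual consequences of (2.1), as in [9, 18]. The upper bounds hold because $S_t$ is empty for $t\ge\|x\|_\infty$ and $\int_0^\infty\mu(S_t)\,dt=\|x\|_{1,\mu}$. They are attained at vectors $\mathbf 1_A-\mathbf 1_{\bar A}$ and $\mathbf 1_A$. The same two facts bound $\int_0^\infty Q(S_t)\,dt$ by $\frac12\lambda_1^*\|x\|_\infty$ and by $\lambda_1\|x\|_{1,\mu}$, which gives (2.3). ∎

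The first term of (2.2) depends only on $|x|$. We will see that a few odd constraints on $x$ can suppress the second term, but not the first.

**Remark 2.4.** Let $\lambda_1^\perp$ be the maximum of $r_{\mathcal M}$ subject to $\langle x,\mathbf 1\rangle_\mu=0$. Theorem 3.9 of [18] states that $2\lambda_1^\perp$ equals $q_\mu(G)=\max_A[Q_\mu(A)+Q_\mu(\bar A)]$. This fails in general. For three disjoint edges and $\mu=d$, the vector $(1,1,-1,-1,0,0)$ gives $2\lambda_1^\perp\ge4/3$, whereas $q_\mu(G)=1$. The proof in [18] exchanges a supremum and an integral. The correct formula is

$$2\lambda_1^\perp=\max\{Q_\mu(A)+Q_\mu(A'):\ A,A'\text{ disjoint and nonempty}\}.$$

Indeed, under the constraint the positive and negative parts of $x$ each carry half of $\|x\|_{1,\mu}$, so (2.1) gives "$\le$". Equality holds at $\mathbf 1_A/\mu(A)-\mathbf 1_{A'}/\mu(A')$ for an optimal pair. We do not use $\lambda_1^\perp$ below.

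## 3. The plateau of the nonlinear spectrum

### 3.1. Lower bounds

We need spheres of large dimension made of vectors whose entries are almost all $\pm1$. We obtain them from polynomials, as in the moment curve proof of Gale's lemma [12].

**Lemma 3.1.**

(a) *For $k\le N$ there is an odd continuous map $\xi:\Sigma_k\to[-1,1]^N$ such that each $\xi(y)$ differs in at most $k-1$ entries from a vector in $\{\pm1\}^N$ with at most $k-1$ sign changes.*

(b) *Let $k<N$ and let $\psi:\Sigma_k\to[-1,1]$ be odd and continuous. There is an odd continuous map $\xi:\Sigma_k\to[-1,1]^N$ such that $\xi(y)$ has mean $\psi(y)$ and has at most $k$ entries different from $\pm1$.*

*Proof.* Let $P_y(s)=\sum_{j=1}^ky_js^{j-1}$, and let $\mathrm{clip}(s)$ be the point of $[-1,1]$ nearest to $s$.

(a) The polynomial $P_y$ has at most $k-1$ zeros. By compactness there is $L>0$ such that $L\max_{i\in I}|P_y(i)|\ge1$ for all $y\in\Sigma_k$ and all $k$-subsets $I$ of $\{1,\dots,N\}$. Put $\xi(y)_i=\mathrm{clip}(LP_y(i))$. At most $k-1$ entries differ from $\pm1$. Replace each nonzero entry by its sign, and each zero by the sign of a nearest nonzero entry. The resulting vector has at most $k-1$ sign changes.

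(b) The polynomial $sP_y(s)$ takes each value at most $k$ times. Choose $L$ so that, for all $y\in\Sigma_k$, the oscillation of $LsP_y(s)$ on every $(k+1)$-subset of $\{1,\dots,N\}$ is at least $2$. Put $\xi(y)_i=\mathrm{clip}(LiP_y(i)+\zeta)$, with $\zeta$ chosen so that the mean is $\psi(y)$. At most $k$ entries lie in $(-1,1)$.

A suitable $\zeta$ exists in a compact interval independent of $y$. The vector $\xi(y)$ does not depend on its choice, because every entry is nondecreasing in $\zeta$. This uniqueness gives oddness and, together with compactness, continuity. ∎

Next we place such a sphere on a set $A$ and randomize its signs. The use of concentration and a union bound follows Milman's proof of Dvoretzky's theorem [13]. Put

$$\tau_k=k\log(en/k),\qquad \eta_k=\tau_k/n\le1,\qquad \mathcal E_k=C_0\big(\sqrt{\tau_k}\,\|W\|_F+\tau_k\Delta\big),$$

where $C_0\ge3$ is a sufficiently large absolute constant.

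**Proposition 3.2.** *Let $1\le p\le2$, $A\subseteq V$ and $k\le|A|$. There is an odd continuous map $\phi:\Sigma_k\to[-1,1]^n$ such that each $\phi(y)$ vanishes outside $A$, has at least $|A|-k+1$ entries equal to $\pm1$, and satisfies*

$$f_p(\phi(y))\ge(1-2^{p-2})\,Q(A)-\mathcal E_k .$$

*Proof.* Let $z=\mathbf 1_{A_+}-\mathbf 1_{A_-}$, where $A_+$ and $A_-$ partition $A$. Then $f_p(z)=Q(A)-2^p\mathbf 1_{A_+}^TB\mathbf 1_{A_-}$ and $4\cdot\mathbf 1_{A_+}^TB\mathbf 1_{A_-}=Q(A)-z^TBz$. Hence

$$f_p(z)=(1-2^{p-2})\,Q(A)+2^{p-2}z^TBz. \tag{3.1}$$

Let $B_A$ be the principal submatrix of $B$ on $A$. Since $\|d\|_2^2/\mathrm{vol}(V)\le\Delta$, we have

$$\operatorname{tr}B_A\ge-\Delta,\qquad \|B_A\|\le2\Delta,\qquad \|B_A\|_F\le\|W\|_F+\Delta .$$

For $\sigma$ uniform in $\{\pm1\}^A$, the Hanson–Wright inequality [16] states that

$$\mathbb P\big(|\sigma^TB_A\sigma-\operatorname{tr}B_A|>u\big)\le2\exp\Big(-c_0\min\Big\{\frac{u^2}{\|B_A\|_F^2},\frac u{\|B_A\|}\Big\}\Big)$$

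with an absolute constant $c_0>0$. For $u=C(\sqrt{\tau_k}\|W\|_F+\tau_k\Delta)$ and a suitable absolute constant $C$, this is at most $2e^{-3\tau_k}$.

At most $2\sum_{j\le k}\binom nj\le2e^{\tau_k}$ vectors $s\in\{\pm1\}^A$ have fewer than $k$ sign changes. For each of them the entrywise product $\sigma s$ is uniform. As $4e^{-2\tau_k}<1$, some $\sigma$ satisfies $(\sigma s)^TB_A(\sigma s)\ge-\Delta-u$ for all these $s$.

Let $\phi(y)=\sigma\xi(y)$ on $A$ and $\phi(y)=0$ elsewhere, with $\xi$ from Lemma 3.1(a). This vector differs from one of the vectors $\sigma s$ in at most $k-1$ entries. Changing one entry of a vector in $[-1,1]^n$ changes $f_p$ by at most $2^p\cdot2\Delta\le8\Delta$. The claim follows from (3.1). ∎

**Theorem 3.3.** *For every graph and every $k\le n$,*

$$\lambda_k^*\ge\tfrac14\lambda_1^*-\mathcal E_k. \tag{3.2}$$

*Moreover, for $1\le p\le2$,*

$$\lambda_k(r_p)\ge(1-2^{p-2})\,Q_\mu(A)-\mathcal E_k/\mu(A) \tag{3.3}$$

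*for every nonempty $A$ for which the right-hand side is positive.*

*Proof.* Since $Q(A)=Q(\bar A)$, some maximizer of $Q$ has at least $n/2$ elements. For $k\le n/2$, apply Proposition 3.2 to it with $p=1$, and use Lemma 2.2(a). For $k>n/2$, inequality (3.2) is trivial, because $|r^*_{\mathcal M}|\le\mathrm{vol}(V)$ and $\mathcal E_k\ge\frac32\mathrm{vol}(V)$.

If the right-hand side of (3.3) is positive, then $|A|\Delta\ge Q(A)>\mathcal E_k\ge k\Delta$. So Proposition 3.2 applies, and $\|\phi(y)\|_{p,\mu}^p\le\mu(A)$ gives (3.3). ∎

Let $\kappa=n\Delta/\mathrm{vol}(V)$ be the ratio of the largest to the average degree. From $\|W\|_F^2\le\Delta\,\mathrm{vol}(V)$ we get

$$\mathcal E_k\le C_0\,\mathrm{vol}(V)\big(\sqrt{\kappa\eta_k}+\kappa\eta_k\big). \tag{3.4}$$

So if $\kappa$ is bounded, a single module with $Q(A)$ of order $\mathrm{vol}(V)$ produces linearly many positive eigenvalues, in sparse and dense graphs alike. By (3.3) this happens for every exponent $1\le p<2$.

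### 3.2. Upper bounds

In the linear case one makes $x$ orthogonal to the leading eigenvectors of $M$. Here we need this for most of the vectors $z_t$ at once. Because their supports are nested, it is enough to constrain a few averages of them. For a bounded interval $I\subset(0,\infty)$, let $T_I=\{t>0:\mu(S_t)\in I\}$. We write $|I|$ and $|T_I|$ for lengths.

**Lemma 3.4.** *Let $\Pi$ be a projection that is orthogonal for $\langle\cdot,\cdot\rangle_\mu$. The map $F_{\Pi,I}(x)=\int_{T_I}\Pi z_t\,dt$, with values in the range of $\Pi$, is odd and continuous. If $F_{\Pi,I}(x)=0$, then*

$$\int_{T_I}\|\Pi z_t\|_{2,\mu}^2\,dt\le\tfrac14\,|I|\,|T_I| .$$

*Proof.* The map is the integral over $t>0$ of a bounded odd function of $z_t$. The vectors $z_t$ associated with $x$ and $x'$ agree outside a set of $t$ of length at most $2n\|x-x'\|_\infty$. This proves the first claim.

Suppose $F_{\Pi,I}(x)=0$ and $|T_I|>0$, and let $\hat z$ be the average of $z_t$ over $T_I$. Then $\Pi\hat z=0$, so $\|\Pi z_t\|_{2,\mu}\le\|z_t-\hat z\|_{2,\mu}$. The $i$th entry of $z_t$ takes only the values $0$ and $\mathrm{sign}(x_i)$, so its variance over $T_I$ is at most $1/4$. The variance is zero unless $i$ belongs to the largest but not to the smallest of the sets $S_t$, $t\in T_I$. These vertices have total measure at most $|I|$. ∎

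**Theorem 3.5.** *For every graph and all positive integers $j,m,k$ with $(j-1)m<k\le n$,*

$$\lambda_k^*\le\frac{\lambda_1^*}4+\frac{\mu(V)}2\Big(\max\{\lambda_j(M),0\}+\frac{\lambda_1(M)}{4m}\Big).$$

*Proof.* Let $\Pi$ project onto the first $j-1$ eigenvectors of $M$. We have $\lambda_1(M)\ge0$ and

$$z^TBz\le\lambda_1(M)\|\Pi z\|_{2,\mu}^2+\max\{\lambda_j(M),0\}\,\|z\|_{2,\mu}^2 .$$

Split $(0,\mu(V)]$ into $m$ equal intervals $I$, and impose the $(j-1)m$ scalar conditions $F_{\Pi,I}(x)=0$. The sets $T_I$ partition $(0,\|x\|_\infty)$. By Lemma 3.4,

$$\Omega(x)\le\mu(V)\|x\|_\infty\Big(\max\{\lambda_j(M),0\}+\frac{\lambda_1(M)}{4m}\Big).$$

Conclude by (2.3) and Lemma 2.2(b). ∎

Take $\mu=d$, so that $\lambda_1(M)\le1$. Consider graphs with bounded $\kappa$ and with $\lambda_j(M)\le o(1)$ for some $j=o(n)$. Then (3.2), (3.4) and Theorem 3.5 give

$$\lambda_k^*=\tfrac14\lambda_1^*+o(\mathrm{vol}(V))\qquad\text{for } j\ll k\ll n .$$

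Some assumption of this kind is necessary. On $n/2$ disjoint edges, use Lemma 3.1(b) with $\psi=0$ to assign one value to each edge. For $|t|<1$ the set $\{x>t\}$ is then a union of $n/4+O(k)$ edges. Hence $\lambda_k^*/\lambda_1^*\to1$ for $k=o(n)$.

### 3.3. Dense graphs

For dense graphs no assumption on the linear spectrum is needed. The following is our first main result.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for every graph with weights in $[0,1]$, every $\mu$ and every $k\le n$,*

$$-C\eta_k\le\frac1{n^2}\Big(\lambda_k^*-\frac{\lambda_1^*}4\Big)\le C\sqrt{\frac{\log2k}k},$$

$$-C\sqrt{\eta_k}\le\frac{\mu_{\min}}n\Big(\lambda_k-\frac{\lambda_1}2\Big)\le C\sqrt{\frac{\log2k}k}.$$

*Proof.* We have $|r^*_{\mathcal M}|\le n^2$ and $|r_{\mathcal M}|\le n/\mu_{\min}$. So we may assume $k\le n/2$ in the lower bounds and $k\ge22$ in the upper bounds.

*Lower bounds.* Since $\|W\|_F\le n$, $\Delta\le n$ and $\tau_k\ge1$, we have $\mathcal E_k\le2C_0\eta_kn^2$. Thus (3.2) gives the first bound.

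For the second, let $Q_\mu(A)=\lambda_1$. From $0\le Q(A)\le|A|^2$ we get $\mu(A)\ge\mu_{\min}\sqrt{Q(A)}$. If $Q(A)>2\mathcal E_k$, then (3.3) with $p=1$ gives

$$\lambda_k\ge\lambda_1/2-\sqrt{\mathcal E_k}/\mu_{\min}.$$

Otherwise $\lambda_1\le\sqrt{2\mathcal E_k}/\mu_{\min}$, while Proposition 3.2, applied to the set $V$, gives $\lambda_k\ge-2\mathcal E_k/(n\mu_{\min})$. As $\eta_k\le\sqrt{\eta_k}$, the bound holds in both cases.

*Upper bounds.* The function $\Omega$ does not depend on $\mu$, so we may use Lemma 3.4 with the counting measure. Let $L\ge1$ be the largest integer with $11L2^L\le k$. Then $2^{-L}\le22(L+1)/k=O(\log(2k)/k)$.

The $j$th largest eigenvalue of $W$ is at most $\|W\|_F/\sqrt j\le n/\sqrt j$. For $0\le\ell<L$, let $\Pi_\ell$ project onto the eigenvectors of $W$ with indices $2^\ell\le j<2^{\ell+1}$. Then

$$z^TBz\le z^TWz\le n\sum_{\ell<L}2^{-\ell/2}\|\Pi_\ell z\|_2^2+n2^{-L/2}\|z\|_2^2. \tag{3.5}$$

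Put $m_\ell=\lceil2^{3(L-\ell)/4}\rceil$. For each $\ell$, split each of the $L$ intervals $(n2^{-i},n2^{1-i}]$, $1\le i\le L$, into $m_\ell$ equal intervals $I$, and impose $F_{\Pi_\ell,I}(x)=0$. As $\sum_{i\ge1}2^{-i/4}<5.3$, the number of scalar conditions is

$$L\sum_{\ell<L}2^\ell m_\ell\le2L2^L\sum_{i\ge1}2^{-i/4}<11L2^L\le k .$$

Let $x$ satisfy them all. For $t\in T_I$ we have $|I|\le|S_t|/m_\ell$. Summing Lemma 3.4 over $I$ therefore gives

$$\int_{\{t:\,|S_t|>n2^{-L}\}}\|\Pi_\ell z_t\|_2^2\,dt\le\frac{\|x\|_1}{4m_\ell}.$$

For the remaining $t$ we use $z_t^TBz_t\le|S_t|^2\le n2^{-L}|S_t|$ in place of (3.5). Altogether,

$$\Omega(x)\le n\|x\|_1\Big(2^{-L/2}+\sum_{\ell<L}\frac{2^{-\ell/2}}{4m_\ell}\Big)\le n2^{-L/2}\|x\|_1\Big(1+\frac14\sum_{i\ge1}2^{-i/4}\Big).$$

Finally, $\|x\|_1\le n\|x\|_\infty$ and $\|x\|_1\le\|x\|_{1,\mu}/\mu_{\min}$. Both upper bounds follow from (2.3) and Lemma 2.2(b). ∎

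In particular, consider such graphs with minimum degree of order $n$ and $\max_AQ(A)$ of order $n^2$, and let $\mu=d$ or $\mu=\mathbf 1$. Then $\lambda_k^*/\lambda_1^*\to1/4$ and $\lambda_k/\lambda_1\to1/2$ whenever $k\to\infty$ and $k/n\to0$.

## 4. Counting communities

We now study the eigenvalues above the plateau, first for deterministic block structures and then for random ones.

**Definition 4.1.** Let $V_1,\dots,V_K$ partition $V$, with $K\ge2$. We call $G$ an *assortative block graph* if $W$ is constant on each $V_a\times V_b$, the measure $\mu$ is constant on each $V_a$, and

$$c_{ab}:=-\mathbf 1_{V_a}^TB\mathbf 1_{V_b}>0\qquad\text{for all }a\ne b .$$

It is *balanced* if the blocks have equal size, $\mu$ is constant, and all $c_{ab}$ have the same value $c$.

The sign condition is the usual one in consistency results for modularity [2, 21]. Let $\bar x\in\mathbb R^K$ be the vector of block means of $x$. Since $B$ is blockwise constant with zero row sums,

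$$x^TBx=\mathcal L(\bar x),\qquad\text{where}\quad \mathcal L(v)=\sum_{a<b}c_{ab}(v_a-v_b)^2. \tag{4.1}$$

### 4.1. Eigenvalues above the plateau

By (4.1), the matrix $M$ satisfies $\lambda_K(M)=0$. Our second main result is the nonlinear counterpart of this fact.

**Theorem 4.2.** *Every assortative block graph with $K$ blocks satisfies*

$$\lambda_K^*\le\tfrac14\lambda_1^*\qquad\text{and}\qquad\lambda_K\le\tfrac12\lambda_1 .$$

*Proof.* We impose the $K-1$ linear conditions $\bar x_1=\dots=\bar x_K$ and use Lemma 2.2(b). Let $u_a(t)$ be the fraction of $V_a$ on which $x>t$. By (2.1) and (4.1),

$$f(x)=\sum_{a<b}c_{ab}D_{ab},\qquad D_{ab}=\int_{-\infty}^\infty(u_a-u_b)^2\,dt .$$

Here $D_{ab}$ is Cramér's distance between the distributions of $x$ on $V_a$ and on $V_b$.

*The quotient $r_{\mathcal M}$.* The step function $g=u_a-u_b$ has compact support and integral $\bar x_a-\bar x_b=0$. Its oscillation is at most $1$, because $u_a$ and $u_b$ are both nonincreasing with values in $[0,1]$. Hence

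$$D_{ab}\le(\max g-\min g)\cdot\frac12\int|g|\le\frac12\int|g|\le\frac12\big(\overline{|x|}_a+\overline{|x|}_b\big).$$

The last step uses $\int|u_a(t)-\mathbf 1_{t<0}|\,dt=\overline{|x|}_a$. Since $\sum_{b\ne a}c_{ab}=Q(V_a)\le\lambda_1\mu(V_a)$, we obtain

$$f(x)\le\frac12\sum_aQ(V_a)\,\overline{|x|}_a\le\frac{\lambda_1}2\|x\|_{1,\mu}.$$

*The quotient $r^*_{\mathcal M}$.* Let $\|x\|_\infty=1$ and let $\nu$ be the common mean. If $|\nu|=1$, then $x$ is constant and $f(x)=0$. Otherwise define $g_a=1-u_a$ on $(-1,\nu)$ and $g_a=u_a$ on $(\nu,1)$, so that $D_{ab}=\int_{-1}^1(g_a-g_b)^2$.

Since $\bar x_a=\nu$, the function $g_a$ has the same integral $m_a$ over the two intervals. It is bounded by $1-u_a(\nu)$ on the first and by $u_a(\nu)$ on the second. Therefore $\int g_a^2\le m_a$. On each interval $g_a$ and $g_b$ are monotone in the same direction, so Chebyshev's integral inequality gives

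$$\int_{-1}^1g_ag_b\ge m_am_b\Big(\frac1{1+\nu}+\frac1{1-\nu}\Big)\ge2m_am_b .$$

The case $a=b$ shows that $\beta_a:=2m_a$ lies in $[0,1]$. The two estimates also give

$$D_{ab}\le\tfrac12(\beta_a+\beta_b-2\beta_a\beta_b).$$

Form a random union of blocks $U$ by including each $V_a$ independently with probability $\beta_a$. By (4.1), $f(x)\le\frac12\mathbb E\,Q(U)\le\frac14\lambda_1^*$. ∎

The next theorem shows that the index $K$ cannot be lowered in general.

**Theorem 4.3.** *Let $G$ be an assortative block graph whose $K$ blocks have size at least $N>K$. Then*

$$\lambda^*_{\lceil K/2\rceil}\ge\Big(\frac14-\frac{8K}N\Big)\lambda_1^*+\frac12\min_{a<b}c_{ab}. \tag{4.2}$$

*If $G$ is balanced, then*

$$\lambda^*_{K-1}\ge\Big(\frac14+\frac1{2K^2}-\frac{8K}N\Big)\lambda_1^*,\qquad\lambda_{K-1}\ge\frac K{2(K-1)}\,\lambda_1. \tag{4.3}$$

*Proof.* By convexity of $\mathcal L$, there is $H\subset\{1,\dots,K\}$ with $\mathcal L(\mathbf 1_H)=\max_AQ(A)=\lambda_1^*/2$. We may assume $K/2\le|H|<K$. Averaging $Q$ over all unions of blocks shows that $\sum_{a<b}c_{ab}\le\lambda_1^*$.

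For $y\in\Sigma_K$ define $x(y)$ blockwise. If $a\in H$, take on $V_a$ the vector of Lemma 3.1(b) with mean $y_a$. If $a\notin H$, take the constant $y_a$. The map $y\mapsto x(y)$ is odd and continuous, and $\|x(y)\|_\infty=1$.

For $0<t<1$ define $s^t,v^t\in\mathbb R^K$ by

$$(s^t_a,v^t_a)=\begin{cases}(1,\,y_a)&\text{if }a\in H,\\ (1,\,\mathrm{sign}\,y_a)&\text{if }a\notin H,\ |y_a|>t,\\ (0,0)&\text{otherwise.}\end{cases}$$

The block means of $\mathbf 1_{S_t}$ and $z_t$ differ from the entries of $s^t$ and $v^t$ by at most $K/N$. Within $[-1,1]^K$, such a change alters $\mathcal L$ by at most $(8K/N)\sum_{a<b}c_{ab}$. Thus (2.2) gives

$$f(x(y))\ge\frac12\int_0^1\big[\mathcal L(s^t)+\mathcal L(v^t)\big]dt-\frac{8K}N\lambda_1^*. \tag{4.4}$$

If $y$ is supported in $H$, then $s^t=\mathbf 1_H$, $v^t=y$ and $\mathcal L(y)\ge\min c_{ab}$. These $y$ form the unit sphere of a space of dimension $|H|$, which proves (4.2).

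*The balanced case for $r^*_{\mathcal M}$.* Now $\mathcal L(v)=c\big(K\|v\|_2^2-(\sum_av_a)^2\big)$. Hence $|H|=h:=\lceil K/2\rceil$ and $\lambda_1^*=2chl$, where $l=K-h$.

Start from a unit vector in the $(K-1)$-dimensional space $\mathbf 1^\perp\subset\mathbb R^K$. Subtract from every entry the median of the entries outside $H$, and rescale the result to a vector $y\in\Sigma_K$. Here the median of an even number of entries is the average of the two middle ones. This defines an odd continuous map.

Fix $t$. Let $n_+$ and $n_-$ count the entries $+1$ and $-1$ of $v^t$ outside $H$, so that $n_\pm\le l/2$. Put $m=n_++n_-$, $D=n_+-n_-$ and $Y=\sum_{a\in H}y_a$. Since $\mathcal L(s^t)=c(h+m)(l-m)$,

$$\Gamma:=\frac{\mathcal L(s^t)+\mathcal L(v^t)}c-hl=m(2l-m)+K\sum_{a\in H}y_a^2-(Y+D)^2 .$$

We claim that $\Gamma\ge1/2$.

If $m=0$, then $|y_a|=1$ for some $a\in H$. As $Y^2\le h\sum_{a\in H}y_a^2$, we get $\Gamma\ge l\ge1$.

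If $m\ge1$, then $l\ge2$ and $K/l\le5/2$. By the Cauchy–Schwarz inequality,

$$(Y+D)^2\le K\Big(\frac{Y^2}h+\frac{D^2}l\Big)\le K\sum_{a\in H}y_a^2+\frac52D^2 .$$

We have $|D|\le\min\{m,l/2\}$ and $m+|D|\le l$. Hence $2l-m\ge3|D|$ and $D^2\le m(2l-m)/3$. Therefore $\Gamma\ge m(2l-m)/6\ge(2l-1)/6\ge1/2$, as claimed.

By (4.4), $\lambda_{K-1}^*\ge(\frac14-\frac{8K}N)\lambda_1^*+\frac c4$. Since $\lambda_1^*\le cK^2/2$, the first inequality in (4.3) follows.

*The balanced case for $r_{\mathcal M}$.* For $u\in[0,1]^K$ we have $\mathcal L(u)\le c(K-1)\sum_au_a$. Thus $\lambda_1\le c(K-1)/\mu(V_1)$.

Subtract from a unit vector of $\mathbf 1^\perp$ the median of all its entries, and let $x$ take the resulting values on the blocks. For $t>0$, each nonempty set $\{x>t\}$ or $\{x<-t\}$ is a union of $j\le K/2$ blocks. It therefore has

$$Q_\mu=\frac{c(K-j)}{\mu(V_1)}\ge\frac{cK}{2\mu(V_1)}.$$

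Formula (2.1) and Lemma 2.2(a) finish the proof. ∎

### 4.2. The complete spectrum for two blocks

With two blocks, $M$ has rank one. In the balanced case each quotient of $\mathcal M$ nevertheless has exactly $n/2$ positive variational eigenvalues, and we can list them.

**Theorem 4.4.** *Let $G$ be a balanced assortative block graph with two blocks of size $N$. For $2\le k\le2N$, put $j=\max\{0,\lfloor(N-k+2)/2\rfloor\}$. Then*

$$\lambda_k=\frac jN\,\lambda_1,\qquad\lambda_k^*=\Big(\frac jN\Big)^2\lambda_1^* .$$

*Proof.* Let $g(A)=|A\cap V_1|-|A\cap V_2|$, so that $|g(A)|\le\min\{N,|A|\}$. By (4.1), $Q(A)=c\,g(A)^2/N^2$. Both $Q$ and $Q_\mu$ are therefore maximal at $V_1$, and

$$Q(A)=\frac{\lambda_1^*}2\,\frac{g(A)^2}{N^2},\qquad Q_\mu(A)=\lambda_1\frac{g(A)^2}{N|A|}. \tag{4.5}$$

*Upper bounds.* By monotonicity in $k$ we may assume $k\le N+2$. Match $k-2$ vertices of $V_1$ with $k-2$ vertices of $V_2$, and require $x$ to agree on matched vertices. Impose one more condition:

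$$\int_{-\infty}^\infty\chi\big(g(\{x>t\})\big)\,dt=0,\qquad\chi(s)=\begin{cases}\mathrm{sign}\,s&\text{if }|s|>j,\\0&\text{otherwise.}\end{cases}$$

The left-hand side is continuous, as in Lemma 3.4. It is odd because $g(\bar A)=-g(A)$.

Matched pairs cancel in $g$. So for $s<t$,

$$|g(\{x>s\})-g(\{x>t\})|=|g(\{s<x\le t\})|\le N-k+2<2(j+1).$$

Thus the integrand cannot take both signs, and it vanishes almost everywhere. Hence $|g(A)|\le\min\{j,|A|\}$ for the sets $A$ in (2.1), for almost every $t$. The upper bounds follow from (4.5) and Lemma 2.2(b).

*Lower bounds.* Since $f\ge0$, we may assume $j\ge1$. Then $2j\le N$ and $k\le N-2j+2$. For $y\in\Sigma_k$ consider the values $P_y(1),\dots,P_y(N)$ of the polynomial in the proof of Lemma 3.1. Let $\alpha$ be the $j$th largest and $\beta\le\alpha$ the $j$th smallest. Define $x$ on $V_1$ by truncating these values to $[\beta,\alpha]$, and put $x=0$ on $V_2$.

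This map is odd and continuous. It does not vanish, since $\alpha=\beta=0$ would give $P_y$ at least $N-2j+2\ge k$ zeros. For $t>0$, every nonempty set $\{x>t\}$ or $\{x<-t\}$ is a subset of $V_1$ with at least $j$ elements. By (2.1) and (4.5),

$$f(x)\ge\frac jN\lambda_1\|x\|_{1,\mu},\qquad f(x)\ge\Big(\frac jN\Big)^2\lambda_1^*\cdot\frac{\max x-\min x}2 .$$

The first inequality bounds $\lambda_k$. For $\lambda_k^*$, subtract the constant $(\max x+\min x)/2$ from $x$. This operation is odd and continuous and preserves $f$. The new vector has $\ell^\infty$ norm $(\max x-\min x)/2>0$. ∎

### 4.3. Stochastic block models

Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric matrix $\Theta=(\theta_{ab})$ with positive entries. Put $\delta=\Theta\pi$ and assume

$$\theta_{ab}<\delta_a\delta_b/\pi^T\delta\qquad\text{for all }a\ne b .$$

Let $|V_a|/n\to\pi_a$. Join distinct vertices $i\in V_a$ and $j\in V_b$ independently with probability $\rho_n\theta_{ab}$, where $n\rho_n/\log n\to\infty$, and take $\mu=d$. In the *planted partition model* the blocks have equal size, and $\Theta$ has one value on the diagonal and a smaller one off it.

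**Corollary 4.5.** *There is $\varepsilon>0$, depending only on $\Theta$ and $\pi$, such that the following statements hold with probability tending to one.*

1. *For any given sequence $k_n=o(n)$, uniformly in $K\le k\le k_n$,*
$$\lambda_k^*/\lambda_1^*=\tfrac14+o(1),\qquad\lambda_k/\lambda_1=\tfrac12+o(1).$$
2. *We have $\lambda^*_{\lceil K/2\rceil}/\lambda_1^*\ge\frac14+\varepsilon$.*
3. *In the planted partition model, $\lambda^*_{K-1}/\lambda_1^*\ge\frac14+\varepsilon$ and $\lambda_{K-1}/\lambda_1\ge\frac12+\varepsilon$.*
4. *In the planted partition model with $K=2$, uniformly in $2\le k\le n$,*
$$\frac{\lambda_k}{\lambda_1}=\max\Big\{\frac12-\frac kn,0\Big\}+o(1),\qquad\frac{\lambda_k^*}{\lambda_1^*}=\max\Big\{\frac12-\frac kn,0\Big\}^2+o(1).$$

*Proof.* Let $\hat G$ have weight $\rho_n\theta_{ab}$ on all of $V_a\times V_b$, with its own degrees as measure. For large $n$ it is an assortative block graph, balanced in the planted partition case. Its numbers $c_{ab}$ and $\hat\lambda_1^*$ have order $n^2\rho_n$, and $\hat\lambda_1$ has order one.

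The four statements hold for $\hat G$ by Theorems 4.2–4.4 and the lower bounds of Theorem 3.6. To apply the latter, divide all weights by $\rho_n\max\theta_{ab}$, which changes none of the ratios.

It remains to compare $G$ with $\hat G$. With probability tending to one, $\|W-\mathbb EW\|=O(\sqrt{n\rho_n})$ by [11, Theorem 5.2], and $d_i=(1+o(1))\hat d_i$ uniformly in $i$ by Chernoff's bound. Also $\|\mathbb EW-\hat W\|=O(\rho_n)$. Hence $\|B-\hat B\|=o(n\rho_n)$, and (2.1) gives

$$|f(x)-\hat f(x)|\le\|B-\hat B\|\,\|x\|_1=o(n\rho_n)\|x\|_1 .$$

All degrees have order $n\rho_n$, and $|\hat r_{\mathcal M}|\le1$. So, uniformly in $x$, the two quotients $r^*_{\mathcal M}$ differ by $o(n^2\rho_n)$ and the two quotients $r_{\mathcal M}$ by $o(1)$. By Definition 2.1 the same bounds hold for all variational eigenvalues. ∎

## 5. Conclusions

The nonlinear modularity of a vector splits into a part that depends only on its modulus and a part that depends on its signs. A few constraints suppress the second part but not the first. This places the higher eigenvalues of dense graphs at $\lambda_1^*/4$ and $\lambda_1/2$. In block models these levels play the role that zero plays for $M$, and in the planted partition model the eigenvalues separated from the plateau determine $K$.

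Three questions remain open. We have found the limit of the eigenvalues of index proportional to $n$ only for two equal blocks. For unbalanced models we have only placed the number of eigenvalues of $r^*_{\mathcal M}$ above the plateau between $\lceil K/2\rceil$ and $K-1$. Finally, our results concern the eigenvalues themselves, and we do not know whether RatioDCA-type iterations [10, 18] can be adapted to compute those above the plateau.
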